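# A short proof of consistency for penalized least squares sparse canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse canonical correlation analysis seeks a few strongly correlated linear combinations of two high-dimensional vectors. Mai and Zhang (2019) estimate these combinations sequentially by $\ell_1$-penalized least squares. Their main theorem gives a local minimizer close to the true canonical pairs. We prove this conclusion, with the same rate, order of tuning parameter and probability bound, by a short elementary argument. We minimize over an $\ell_1$ ball whose radius is set by the tuning parameter, and compare the minimizer with the truth. A single inequality then bounds the estimation error, controls the error inherited from earlier pairs, and shows that the ball constraint is inactive. We assume sub-Gaussian coordinates, separated canonical correlations and a weak form of the usual eigenvalue condition. Only the scalar Bernstein and Hoeffding inequalities are quoted.

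**KEYWORDS**

basic inequality, canonical correlation analysis (CCA), deflation, LASSO, local minimizer

## 1 | INTRODUCTION

Many studies record two large sets of variables on the same subjects and ask how the sets are related. Canonical correlation analysis (Hotelling, 1936) answers with a sequence of pairs of directions. Let $Y\in\mathbb R^q$ and $X\in\mathbb R^p$ have joint covariance matrix $\Sigma$, with positive definite diagonal blocks $\Sigma_{YY},\Sigma_{XX}$ and off-diagonal block $\Sigma_{YX}$. The $k$th canonical pair $(\alpha_k^*,\beta_k^*)$ maximizes the correlation between $Y^{\mathrm T}\alpha$ and $X^{\mathrm T}\beta$, among unit-variance combinations uncorrelated with their predecessors. The maximum is denoted by $\rho_k^*$.

When $p$ and $q$ exceed the sample size, the pairs are usually assumed sparse. Witten et al. (2009) penalize a version of the problem in which the marginal covariances are replaced by identities. Gao et al. (2017) allow general covariances and estimate the leading canonical subspaces by a convex program followed by a refinement. The SCCA method of Mai and Zhang (2019) also allows general covariances, and it finds the pairs one at a time. Their Theorem 1 gives a local minimizer whose squared angular errors are of order $\tau_0^2\epsilon$, where $\tau_0$ bounds the $\ell_1$ norms of the true directions and $\epsilon$ is the level of sampling error.

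A proof must overcome three obstacles. The feasible set is random, and is unbounded in high dimensions. The objective is not convex. Finally, each objective depends on the earlier estimates, and the rate must not deteriorate from one pair to the next.

Three observations let us treat these together. First, on the feasible set the loss is a polynomial in sample correlations, which can be replaced one by one with population correlations. Second, when a pair is represented by a rank-one matrix, the error from earlier pairs enters multiplied by the current error, so the rate is preserved. Third, a suitable $\ell_1$ radius puts the sampling error and the penalty on the same scale. We need no optimality conditions, Taylor expansions, restricted eigenvalue bounds, covering arguments or singular vector perturbation theorems.

The individual tools are known, and our contribution is their arrangement. Comparison with the truth is the basic inequality of lasso theory (Bühlmann and van de Geer, 2011). Entrywise control of quadratic forms on $\ell_1$ balls appears in Greenshtein and Ritov (2004). Fan and Li (2001) obtain local minimizers inside a ball, and Loh and Wainwright (2015) use an $\ell_1$ side constraint for nonconvex losses. The first half of the proof of our Lemma 2 is a rank-one version of the curvature lemmas of Vu and Lei (2013) and Gao et al. (2017). Liao et al. (2023) study the accumulation of deflation errors for principal components. Faster rates are available for other sparse CCA estimators under other assumptions (Gao et al., 2017; Wang and Zhou, 2020; Guan, 2022), but those results do not cover SCCA.

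The only earlier proof of the SCCA theorem that we know of is the original one. It appears, together with the conditions (C1)–(C4), in supporting information that was not available to us. We therefore cannot compare the two proofs, or the two lists of conditions, line by line. Our conditions are stated in full and are of the kind customary in this literature.

Section 2 sets up the problem and states two lemmas. Section 3 gives the theorem, and Section 4 discusses the role of each condition. All proofs are in the supporting information at the end of this article.

## 2 | METHOD

### 2.1 | Formulation

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, subsequently centered at their sample mean. Let $\widehat\Sigma$ be their sample covariance matrix with divisor $n$. Write $\theta=(\alpha,\beta)$ and $\|\theta\|_1=\|\alpha\|_1+\|\beta\|_1$. The feasible set is

$$\mathcal S=\{\theta:\ \alpha^{\mathrm T}\widehat\Sigma_{YY}\alpha=\beta^{\mathrm T}\widehat\Sigma_{XX}\beta=1\}.$$

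Fix $K<\min(p,q)$. Given $\widehat\theta_1,\dots,\widehat\theta_{k-1}\in\mathcal S$, the $k$th SCCA problem (Mai and Zhang, 2019, equation (3)) is to minimize over $\mathcal S$

$$\frac1{2n}\sum_{i=1}^n(Y_i^{\mathrm T}\alpha-X_i^{\mathrm T}\beta)^2+\alpha^{\mathrm T}\Big(\sum_{l<k}\widehat\rho_l\,\widehat\Sigma_{YY}\widehat\alpha_l\widehat\beta_l^{\mathrm T}\widehat\Sigma_{XX}\Big)\beta+\lambda\|\theta\|_1,\tag{1}$$

where $\widehat\rho_l=\widehat\alpha_l^{\mathrm T}\widehat\Sigma_{YX}\widehat\beta_l$. We call $(\widehat\theta_k)_{k=1}^K$ a local minimizer if each $\widehat\theta_k$ is a local minimizer of (1) on $\mathcal S$, given its predecessors. On $\mathcal S$, expanding the square turns (1) into $1-f_k(\theta)+\lambda\|\theta\|_1$, where

$$f_k(\theta)=\alpha^{\mathrm T}\widehat\Sigma_{YX}\beta-\sum_{l<k}(\widehat\alpha_l^{\mathrm T}\widehat\Sigma_{YX}\widehat\beta_l)(\alpha^{\mathrm T}\widehat\Sigma_{YY}\widehat\alpha_l)(\beta^{\mathrm T}\widehat\Sigma_{XX}\widehat\beta_l).\tag{2}$$

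We represent a pair of nonzero directions by the rank-one matrix

$$P(\theta)=ab^{\mathrm T},\qquad a=\frac{\Sigma_{YY}^{1/2}\alpha}{\|\Sigma_{YY}^{1/2}\alpha\|_2},\qquad b=\frac{\Sigma_{XX}^{1/2}\beta}{\|\Sigma_{XX}^{1/2}\beta\|_2}.$$

This matrix has Frobenius norm one and is unchanged by positive rescaling of $\alpha$ or $\beta$. With $P_j^*=P(\alpha_j^*,\beta_j^*)$, population CCA is the singular value decomposition

$$M=\Sigma_{YY}^{-1/2}\Sigma_{YX}\Sigma_{XX}^{-1/2}=\sum_j\rho_j^*P_j^*,\qquad 1\ge\rho_1^*\ge\rho_2^*\ge\dots\ge0.$$

Write $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$, and let $\|A\|_{\max}$ be the largest absolute entry of $A$. For any $\widehat\theta_1,\widehat\theta_2,\ldots\in\mathcal S$, put

$$\widehat P_l=P(\widehat\theta_l),\qquad d_l=\|\widehat P_l-P_l^*\|_F,\qquad N_k=M-\sum_{l<k}\langle M,\widehat P_l\rangle\widehat P_l.$$

### 2.2 | Two deterministic inequalities

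On an $\ell_1$ ball, $f_k$ is nearly a linear function of $P(\theta)$.

**Lemma 1.** *Let $\epsilon,\eta>0$, suppose that $\|\widehat\Sigma-\Sigma\|_{\max}\le\epsilon$, and set*

$$\mathcal B=\{\theta\in\mathcal S:\ \|\theta\|_1\le\sqrt{\eta/\epsilon}\}.$$

*If $\widehat\theta_1,\dots,\widehat\theta_{k-1},\theta\in\mathcal B$, then $|f_k(\theta)-\langle N_k,P(\theta)\rangle|\le(6k-4)\eta$.*

This linear function falls off quadratically away from the truth, up to a cross term due to the earlier pairs.

**Lemma 2.** *If $\rho_k^*-\rho_{k+1}^*\ge\gamma>0$, then for any $\widehat\theta_1,\dots,\widehat\theta_k\in\mathcal S$,*

$$\langle N_k,P_k^*-\widehat P_k\rangle\ge\frac\gamma2d_k^2-3d_k\sum_{l<k}d_l.$$

We will minimize (1) over $\mathcal B$, taking $\eta$ to be of the size of the penalty at the truth. The resulting bound on $\|\widehat\theta_k\|_1$ does not depend on $\lambda$, whereas the radius of $\mathcal B$ grows with $\lambda$. Hence the ball constraint is inactive once $\lambda$ is large enough.

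## 3 | THEORIES

Let $\tau_0=\max_{k\le K}\max\{\|\alpha_k^*\|_1,\|\beta_k^*\|_1\}$. We assume the following, for positive constants $\sigma,m,\gamma$ and a constant $\kappa\ge1$.

**(A1)** Every coordinate $Z$ of $(Y,X)$ satisfies $E\exp\{(Z-EZ)^2/\sigma^2\}\le2$.

**(A2)** The eigenvalues of $\Sigma_{YY}$ and $\Sigma_{XX}$ are at least $m$. For $k\le K$, both $\|\alpha_k^*\|_2^2$ and $\|\beta_k^*\|_2^2$ are at least $1/(\kappa m)$.

**(A3)** $\rho_k^*-\rho_{k+1}^*\ge\gamma$ for $k\le K$.

Since the canonical variates have unit variance, (A2) follows from the usual condition that the eigenvalues lie in $[m,\kappa m]$. Condition (A3) makes the individual pairs identifiable up to sign, and it implies $K\gamma\le1$. Mai and Zhang work with $\rho_{K+1}^*=0$, which we allow but do not require.

**Theorem 1.** *Assume (A1)–(A3), and put*

$$H=(7/\gamma)^{2K},\qquad C_L=H^2,\qquad \epsilon_0=\min(m,\sigma^2).$$

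*Let $0<\epsilon<\epsilon_0$ and $\lambda>C_L\tau_0\epsilon$. With probability greater than $1-4(p+q)^2\exp(-cn\epsilon^2/\sigma^4)$, where $c>0$ is universal, problem (1) has a local minimizer $(\widehat\alpha_k,\widehat\beta_k)_{k=1}^K$ such that*

$$\min\big[\cos^2\{\angle(\widehat\alpha_k,\alpha_k^*)\},\ \cos^2\{\angle(\widehat\beta_k,\beta_k^*)\}\big]\ge1-\kappa H\lambda\tau_0,\qquad k=1,\dots,K.\tag{3}$$

*In particular, for any $C_U>C_L$ and $C_L\tau_0\epsilon<\lambda<C_U\tau_0\epsilon$, all these squared cosines are at least $1-C\tau_0^2\epsilon$, with $C=\kappa HC_U$.*

The last sentence is the conclusion of Theorem 1 of Mai and Zhang (2019). None of the constants depends on $n,p,q,\tau_0$ or $\epsilon$, and $\tau_0^2\epsilon$ is not assumed small. Consistency in ultra-high dimensions follows.

**Corollary 1.** *Assume (A1)–(A3) with fixed constants and fixed $K$. Suppose that $p+q\to\infty$ and $\tau_0^4\log(p+q)/n\to0$, and let $b_n=\tau_0\sqrt{\log(p+q)/n}$. There is $C_L'>0$ with the following property. If $C_L'b_n<\lambda<C_U'b_n$ for a constant $C_U'$, then on events of probability tending to one, (1) has a local minimizer with $\cos\{\angle(\widehat\alpha_k,\alpha_k^*)\}\to1$ and $\cos\{\angle(\widehat\beta_k,\beta_k^*)\}\to1$ for all $k\le K$.*

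The corresponding corollary of Mai and Zhang displays $b_n$ without the square root. We state the scale that results from the probability bound in the theorem. Wang and Zhou (2020, Remark 1) read the rate in the same way.

## 4 | DISCUSSION

Each condition has a limited role, so the proof adapts readily to other versions of the hypotheses. Condition (A1) serves only to bound $\|\widehat\Sigma-\Sigma\|_{\max}$, and any assumption giving the same entrywise concentration can replace it. Apart from ensuring feasibility in a trivial case, (A2) serves only to convert $d_k$ into Euclidean angles. Without it, for $\lambda\tau_0\le1/2$, the proof still gives

$$\operatorname{cor}(Y^{\mathrm T}\widehat\alpha_k,Y^{\mathrm T}\alpha_k^*)\operatorname{cor}(X^{\mathrm T}\widehat\beta_k,X^{\mathrm T}\beta_k^*)=1-d_k^2/2\ge1-H\lambda\tau_0/2,$$

where the correlations refer to a new observation.

The two extensions mentioned by Mai and Zhang are also covered. To estimate only $K_1\le K$ pairs, apply Theorem 1 with $K_1$ in place of $K$. For unequal tuning parameters, all lying in $[\lambda/\omega,\lambda]$, inequality (5) below holds with $\lambda/\omega$ on its left side. The theorem then holds with $C_L=\omega^2H^2$.

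Like the original theorem, ours is an existence statement and does not identify the point reached by a particular algorithm. We have not optimized the dependence of the constants on $K$ and $\gamma$.

## SUPPORTING INFORMATION

### Appendix A | Proofs of the lemmas

**Proof of Lemma 1.** Each of the $3k-2$ bilinear forms in (2) is the sample covariance $\widehat r$ of two linear combinations with sample variance one. Hence $|\widehat r|\le1$. Their coefficient vectors have $\ell_1$ norm at most $\sqrt{\eta/\epsilon}$, and any two such vectors $u,v$, padded with zeros, satisfy

$$|u^{\mathrm T}(\widehat\Sigma-\Sigma)v|\le\epsilon\|u\|_1\|v\|_1\le\eta.$$

Thus both population variances are within $\eta$ of one, and so is their geometric mean $g$. If $r$ is the population correlation, then the population covariance is $gr$, and

$$|\widehat r-r|\le|\widehat r-gr|+|g-1|\le2\eta.$$

Replace the $3k-2$ forms by their population correlations, one at a time. All factors lie in $[-1,1]$, so each replacement changes (2) by at most $2\eta$. With $P(\theta)=ab^{\mathrm T}$ and $\widehat P_l=\widehat a_l\widehat b_l^{\mathrm T}$, the final expression is

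$$a^{\mathrm T}Mb-\sum_{l<k}(\widehat a_l^{\mathrm T}M\widehat b_l)(a^{\mathrm T}\widehat a_l)(b^{\mathrm T}\widehat b_l)=\langle N_k,P(\theta)\rangle.\qquad\square$$

**Proof of Lemma 2.** Let $M_k=\sum_{j\ge k}\rho_j^*P_j^*$. By the gap condition, $M_k-\gamma P_k^*$ has operator norm $\rho_k^*-\gamma$, so $\langle M_k-\gamma P_k^*,\widehat P_k\rangle\le\rho_k^*-\gamma$. Since $\langle M_k,P_k^*\rangle=\rho_k^*$, this rearranges to

$$\langle M_k,P_k^*-\widehat P_k\rangle\ge\gamma\big(1-\langle P_k^*,\widehat P_k\rangle\big)=\frac\gamma2d_k^2.\tag{4}$$

Next, since $\rho_l^*=\langle M,P_l^*\rangle$,

$$M_k-N_k=\sum_{l<k}\Big\{\langle M,\widehat P_l\rangle(\widehat P_l-P_l^*)+\langle M,\widehat P_l-P_l^*\rangle P_l^*\Big\}.$$

The operator norm of $M$ is at most one, so $|\langle M,A\rangle|$ is at most the sum of the singular values of $A$. This gives $|\langle M,\widehat P_l\rangle|\le1$. It also gives $|\langle M,\widehat P_l-P_l^*\rangle|\le\sqrt2\,d_l$, because $\widehat P_l-P_l^*$ has rank at most two. Hence $\|M_k-N_k\|_F\le3\sum_{l<k}d_l$. The lemma follows from (4) and the Cauchy–Schwarz inequality. $\square$

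### Appendix B | Proof of Theorem 1

*Step 1: the event.* We use the following forms of the Bernstein and Hoeffding inequalities (Vershynin, 2018, Sections 2.6–2.8). Bars denote means of $n$ independent copies, and $c_0>0$ is universal.

- If $Ee^{|W|/\sigma^2}\le2$ and $0<t\le\sigma^2$, then $\Pr(|\overline W-EW|>t)\le2e^{-c_0nt^2/\sigma^4}$.
- If $EZ=0$, $Ee^{Z^2/\sigma^2}\le2$ and $t>0$, then $\Pr(|\overline Z|>t)\le2e^{-c_0nt^2/\sigma^2}$.

Each entry of $\widehat\Sigma$ equals $\overline{ZZ'}-\overline Z\,\overline{Z'}$, where $Z,Z'$ are coordinates centered at their expectations. Since $|ZZ'|\le(Z^2+Z'^2)/2$, (A1) and convexity give $Ee^{|ZZ'|/\sigma^2}\le2$. Apply the first inequality to $ZZ'$ with $t=\epsilon/2$, and the second with $t=\sqrt{\epsilon/2}$. As $\epsilon<\sigma^2$, a union bound shows that $\|\widehat\Sigma-\Sigma\|_{\max}\le\epsilon$ with the stated probability, for $c=c_0/4$. We work on this event from now on.

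Put $\eta=\lambda\tau_0$. If $\eta>1/2$, the right side of (3) is negative, so only existence needs proof. The closed set $\mathcal S$ is nonempty, because the diagonal entries of $\widehat\Sigma$ are at least $m-\epsilon>0$. On $\mathcal S$ we have $|f_k|\le k$, and the penalty is coercive, so each problem in turn has a global minimizer. Assume henceforth that $\eta\le1/2$.

*Step 2: the comparison.* Take $\mathcal B$ as in Lemma 1. Its radius is $\sqrt{\lambda\tau_0/\epsilon}>H\tau_0$, and $H\ge49$. The sample variances of $Y^{\mathrm T}\alpha_k^*$ and $X^{\mathrm T}\beta_k^*$ are at least $1-\epsilon\tau_0^2\ge1-\eta\ge1/2$. Rescaling both to sample variance one therefore gives a point $\widetilde\theta_k\in\mathcal B$ with

$$\|\widetilde\theta_k\|_1\le2\sqrt2\,\tau_0\le3\tau_0,\qquad P(\widetilde\theta_k)=P_k^*.$$

For $k=1,\dots,K$ in turn, let $\widehat\theta_k$ minimize (1) over the nonempty compact set $\mathcal B$. Comparison with $\widetilde\theta_k$ gives

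$$f_k(\widetilde\theta_k)-f_k(\widehat\theta_k)+\lambda\|\widehat\theta_k\|_1\le3\eta.$$

Apply Lemma 1 to both values of $f_k$, and then apply Lemma 2. Since $3+2(6k-4)\le12K$,

$$\boxed{\ \frac\gamma2d_k^2+\lambda\|\widehat\theta_k\|_1\le12K\eta+3d_k\sum_{l<k}d_l.\ }\tag{5}$$

*Step 3: the first term of (5) bounds the error.* Let $s_k=\sqrt\eta+\sum_{l\le k}d_l$, so that $s_0=\sqrt\eta$. Dropping the penalty and using $K\le1/\gamma$, we get

$$d_k^2\le\frac{24\eta}{\gamma^2}+\frac6\gamma d_k\sum_{l<k}d_l.$$

For nonnegative numbers, $x^2\le A+Bx$ implies $x\le\sqrt A+B$. Hence $d_k\le(6/\gamma)s_{k-1}$. As $\gamma\le1$, it follows that $s_k\le(7/\gamma)s_{k-1}$, and so

$$d_k^2\le s_K^2\le H\eta.\tag{6}$$

*Step 4: the second term of (5) gives local minimality.* We have $d_k\sum_{l<k}d_l\le s_K^2/4\le H\eta/4$ and $12K\le49^K/4\le H/4$. So (5) yields $\lambda\|\widehat\theta_k\|_1\le H\eta$, that is, $\|\widehat\theta_k\|_1\le H\tau_0$. This is strictly less than the radius of $\mathcal B$. Therefore $\mathcal B$ contains a neighborhood of $\widehat\theta_k$ in $\mathcal S$, and $\widehat\theta_k$ is a local minimizer of (1) on $\mathcal S$.

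*Step 5: the angles.* Multiply $\widehat P_k-P_k^*$ by the unit vector $b_k^*=\Sigma_{XX}^{1/2}\beta_k^*$. The product has norm at most $d_k$ and equals

$$\Sigma_{YY}^{1/2}(t\widehat\alpha_k-\alpha_k^*),\qquad t=\frac{\widehat b_k^{\mathrm T}b_k^*}{\|\Sigma_{YY}^{1/2}\widehat\alpha_k\|_2}.$$

By (A2) and (6),

$$\sin^2\{\angle(\widehat\alpha_k,\alpha_k^*)\}\le\frac{\|t\widehat\alpha_k-\alpha_k^*\|_2^2}{\|\alpha_k^*\|_2^2}\le\frac{d_k^2}{m\|\alpha_k^*\|_2^2}\le\kappa H\eta.\tag{7}$$

Transposing gives the same bound for $\widehat\beta_k$, which proves (3). $\square$

### Appendix C | Proof of Corollary 1

Take $\epsilon=\sigma^2\sqrt{3\log(p+q)/(cn)}$ and $C_L'=H^2\sigma^2\sqrt{3/c}$. By (A2), $\tau_0^2\ge1/(\kappa m)$, so $\epsilon\to0$ and Theorem 1 applies for large $n$. Its failure probability is at most $4/(p+q)\to0$. Also $\eta=\lambda\tau_0\to0$, so the squared cosines tend to one.

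It remains to choose signs. Replacing $\widehat\theta_k$ by $-\widehat\theta_k$ preserves local minimality and leaves all later objectives unchanged. Put $a_k^*=\Sigma_{YY}^{1/2}\alpha_k^*$. For large $n$, (6) gives

$$(\widehat a_k^{\mathrm T}a_k^*)(\widehat b_k^{\mathrm T}b_k^*)=1-d_k^2/2>0,$$

so we may take both factors positive. Then $t>0$ in (7). Once $\kappa H\eta<1$, (7) gives $\|t\widehat\alpha_k-\alpha_k^*\|_2<\|\alpha_k^*\|_2$, which forces $\widehat\alpha_k^{\mathrm T}\alpha_k^*>0$. Likewise $\widehat\beta_k^{\mathrm T}\beta_k^*>0$. Hence the cosines themselves tend to one. $\square$
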